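# The Length of Negation-Free Arguments in Singly Connected Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The polytree algorithm for argument networks is efficient because it builds each message once and then shares it. In this paper, I determine the price of giving up this sharing when arguments are built with conjunction and disjunction only, as they are in that algorithm. Specifically, I give the exact length of the shortest such sentence for every tree of definite rules in which each rule has its own assumption and the rule bodies are closed under subsets. I also determine the shortest length, within a polynomial factor, for every singly connected network with observed leaves and symbolic table entries. For networks with $N$ table entries, the worst case is $N^{(1/2+o(1))\log N/\log\log N}$. Finally, I show that some networks with $n$ nodes need $n/(\log n)^{O(1)}$ shared subsentences to reach polynomial length. The algorithm uses $O(n)$.

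## 1 INTRODUCTION

Darwiche [1993] showed that the polytree algorithm of Pearl [1988] has a logical counterpart, which passes propositional sentences instead of numbers. His analysis (Theorem 9) charges $l$ units for joining $l$ sentences, however long they are. It therefore measures a structure in which sentences are shared. In this paper, I ask whether a better algorithm could deliver a short sentence outright, or at least one with little sharing. For sentences without negation, the answer to both questions is no.

In particular, I define the measure of length in Section 2. In Section 3, I compute the shortest length exactly for a class of definite databases, and find that it can be superpolynomial. In Section 4, I compute it within a polynomial factor for all singly connected networks with symbolic entries, and obtain the worst case with its leading constant. In Section 5, I show how length trades off against the number of shared subsentences. Section 6 draws consequences for truth maintenance and diagnosis. The lower bounds rest on no unproved hypothesis. Proofs are collected in the Appendix, and logarithms are to base 2.

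## 2 ARGUMENTS AS SENTENCES

The following notions are from [Darwiche, 1993]. A database $\Delta$ mentions two kinds of primitive propositions, which I call *nodes* and *assumptions*. The *argument* $\Delta(\phi)$ is the weakest sentence over assumptions that, together with $\Delta$, entails $\phi$. A *sufficient argument* for $\psi$ given $\phi$ is a sentence over assumptions that entails $\Delta(\phi\supset\psi)$ and is entailed by $\Delta(\phi\supset\psi)\wedge\neg\Delta(\neg\phi)$.

An *argument network* is a directed acyclic graph over the nodes, with a table for each node $v$. For each state $u$ of the parents of $v$, the table has two entries, $\mathcal Q(u,v)$ and $\mathcal Q(u,\neg v)$. These are sentences over assumptions whose conjunction is unsatisfiable. The database of the network consists of the sentences $\mathcal Q(u,\hat v)\supset(u\supset\hat v)$, where $\hat v$ is $v$ or $\neg v$. The network is *singly connected* if its underlying undirected graph is a tree.

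Given an observation $\delta$, the polytree algorithm builds $\Delta(\delta\supset\hat i)$ from table entries by conjunction and disjunction. This suggests the following measure.

**Definition 1** *A positive sentence is built from symbols, **true** and **false** using $\wedge$ and $\vee$. Its length is the number of occurrences of symbols.*

Positive sentences are also known as monotone formulas. A positive sentence for an argument need only be equivalent to it. It may exploit idempotence, absorption and both distributive laws, and it need not follow the shape of the network.

## 3 RULE TREES

I start with databases of the kind kept by a truth maintenance system.

**Definition 2** *A rule tree is a directed tree whose arcs all point toward one node, the goal. Each node $v$ has a nonempty family $\mathcal F_v$ of sets of parents, called bodies, and each parent of $v$ belongs to some body. The database consists of the rules*

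$$a_{v,S}\supset\Big(\bigwedge S\supset v\Big),\qquad S\in\mathcal F_v,$$

*where the $a_{v,S}$ are distinct assumptions. The tree is closed if each $\mathcal F_v$ is closed under subsets, and full if each $\mathcal F_v$ contains every set of parents.*

Forward chaining gives

$$\Delta(v)\equiv\bigvee_{S\in\mathcal F_v}\Big(a_{v,S}\wedge\bigwedge_{c\in S}\Delta(c)\Big).\tag{1}$$

The length of this argument is governed by a number that can be computed in one pass over the tree.

**Definition 3** *The weight $w(v)$ is defined recursively. List the parents $c_1,\dots,c_k$ of $v$ by nonincreasing weight. Let $t_j$ be the number of distinct nonempty sets $S\cap\{c_1,\dots,c_j\}$ with $S\in\mathcal F_v$. Then*

$$w(v)=|\mathcal F_v|+\sum_{j=1}^k(t_j-t_{j-1})\,w(c_j).$$

**Theorem 1** *Let $v$ be the goal of a rule tree with $n$ nodes.*

1. *Every positive sentence equivalent to $\Delta(v)$ has length at least $w(v)$.*
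2. *If the tree is closed, some positive sentence equivalent to $\Delta(v)$ has length exactly $w(v)$.*
3. *In any case, some positive sentence equivalent to $\Delta(v)$ has length at most $n\,w(v)$.*

The sentence in part 2 comes from Horner's rule: factor out the heaviest parent, then the next heaviest, and so on. On a closed tree, no logical simplification can save even one symbol over this procedure.

**Example 1** In Darwiche's first example, *wet_grass* has the bodies $\emptyset$, $\{rain\}$ and $\{sprinkler\_on\}$, and both parents have weight 1. Add a rule with assumption $a_7$ whose body contains both parents. The weight becomes $4+1+2=7$, so the following sentence is shortest:

$$a_5\vee(a_2\wedge a_4)\vee\big(a_1\wedge(a_3\vee(a_2\wedge a_7))\big).$$

**Example 2** Consider the full rule tree on the complete $k$-ary tree of height $h$. Its weight satisfies $w_0=1$ and

$$w_h=2^k+(2^k-1)\,w_{h-1}.$$

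For $k=8$ and $h=4$, the database has 153,856 rules. The shortest positive sentence for the goal has length 8,489,794,561.

**Corollary 1** *Fix $k\ge2$. Among rule trees with at most $n$ nodes and at most $k$ parents per node, the worst-case length of a shortest positive sentence for the goal is $\Theta\big(n^{\log_k(2^k-1)}\big)$.*

The proof of Theorem 1 uses the rank method of Razborov [1990]. The closest earlier work is that of Karchmer, Raz and Wigderson [1995], who bounded repeated compositions of a set-cover function. I take two ideas from them: multiplying ranks across levels, and setting irrelevant subtrees to all-true or all-false. Applied to gates with $O(\log N)$ inputs, their argument already gives a bound of the form $N^{\Omega(\log\log N)}$. The later composition theorem of de Rezende *et al.* [2020] covers many more functions, but loses at least a constant factor in the exponent. For a single level, the count $2^k-1$ has a relative in secret sharing [Csirmaz, 1997].

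The new step is a combination of matrices that loses nothing, even when the parents have unequal weights. Much larger monotone lower bounds are known for other functions [Pitassi and Robere, 2017]. However, I know of no earlier explicit family whose monotone formula size is both superpolynomial and known exactly.

## 4 SINGLY CONNECTED NETWORKS

I now turn to the setting of the polytree algorithm, where arcs may point in any direction and tables are arbitrary.

**Definition 4** *A query consists of a singly connected graph $\mathcal G$, a state $\delta$ of some of its leaves (childless nodes), and a literal $\hat i$ of an unobserved node $i$. A scheme is a positive sentence whose symbols are the table positions of $\mathcal G$. It solves the query if, for every argument network over $\mathcal G$, replacing positions by their entries gives a sentence equivalent to $\Delta(\delta\supset\hat i)$.*

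An unobserved leaf other than $i$ has no effect on the argument, because every row of its table permits some state. I assume that such leaves have been deleted, repeatedly, until none remain.

**Definition 5** *The family tree of a query has a vertex $v$ and a vertex $f_v$ for each node $v$. Vertex $f_v$ is adjacent to $v$ and to the parents of $v$. Hang this tree from $i$, and assign weights as follows.*

1. *$W(v)$ is the sum of the weights of the families directly below $v$.*
2. *Let $u_1,\dots,u_k$ be the parents of $v$ that lie below $f_v$, by nonincreasing weight. Then $W(f_v)$ is $2^k+\sum_{j=1}^k2^{j-1}W(u_j)$, plus $W(v)$ if $v$ lies below $f_v$.*

*The weight of the query is $W=W(i)$.*

**Example 3** In the sprinkler network, observe *wet_shoes* and ask about *rain*. The family of *wet_shoes* has weight 1, that of *wet_grass* has weight $2+1+1=4$, and that of *rain* has weight 1. Hence $W=5$.

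**Theorem 2** *Consider a query with $n$ nodes and weight $W$.*

1. *Every scheme that solves it has length at least $W$. This holds even if the scheme is only required to give a sufficient argument for $\hat i$ given $\delta$.*
2. *Some scheme of length at most $(2n)^5W$ solves it.*

Therefore, a class of queries has schemes of length polynomial in the number of table entries precisely when its weights are polynomial in that number.

Some gap between the two bounds is unavoidable. The last node of an unobserved chain has $W=2n-1$. But entries that are single literals can make its argument the parity of $n$ assumptions, and an $\wedge,\vee$ sentence for parity needs $n^2$ occurrences of literals [Khrapchenko, 1971].

**Theorem 3** *Among queries with at most $N$ table positions, the worst-case length of a shortest scheme is*

$$N^{\left(\frac12+o(1)\right)\frac{\log N}{\log\log N}}.$$

*The lower bound needs no observation.*

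The upper bound in Theorem 2 uses balancing in the manner of Brent [1974] and of recursive conditioning [Darwiche, 2001]. For monotone *arithmetic* formulas, over a fixed graph whose variables have many states, the optimal exponent is known to be the treedepth [Komarath *et al.*, 2020]. Such bounds do not carry over to sentences, which obey more identities than polynomials do. Moreover, nodes have only two states here, and it is the graph that grows.

## 5 SHARING

One may still hope that a few well-chosen shared subsentences would restore polynomial length.

**Definition 6** *A positive sentence with $r$ abbreviations is a list of positive sentences $\gamma_1,\dots,\gamma_r,\phi$, each of which may use names for the earlier ones. It means what $\phi$ means once all names are expanded. Its length is the total number of occurrences of symbols and names in the list.*

The *branch* of a node consists of the node and its ancestors. Nodes of a rule tree are *unrelated* if their branches are pairwise disjoint.

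**Theorem 4** *Let $v$ be the goal of a closed rule tree with $R$ rules.*

1. *Take any $m>r$ unrelated nodes. Every positive sentence for $\Delta(v)$ with at most $r$ abbreviations has length at least the sum of the $m-r$ smallest of their weights.*
2. *Let $\theta_r$ be the largest number such that some $r+1$ unrelated nodes all have weight at least $\theta_r$. If there are no $r+1$ unrelated nodes, let $\theta_r=1$. The shortest length with at most $r$ abbreviations lies between $\theta_r$ and $2R\,\theta_r$.*

An abbreviation may mix assumptions from the whole database. The first part says that $r$ abbreviations can nevertheless help at most $r$ unrelated branches. The nearest result I know is that monotone circuits gain nothing by computing functions of disjoint variables together [Galbiati and Fischer, 1981]. That result counts all gates, whereas Theorem 4 limits only the shared ones.

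**Corollary 2** *Let $\mathcal G_k$ be the complete $k$-ary tree of height $\lfloor k/\log k\rfloor$, directed toward its goal, with $n$ nodes and $N$ table positions. Consider the query for the goal with no observation. For every integer $c\ge1$ and all large $k$, a scheme with abbreviations that solves this query and has length at most $N^c$ uses at least $n/(2\log n)^{2c+1}$ abbreviations.*

The polytree algorithm reaches polynomial length by naming its $O(n)$ messages. In the worst case, this amount of sharing is thus optimal up to a polylogarithmic factor.

## 6 APPLICATIONS

### 6.1 Truth maintenance

The label of a node is the set of prime implicants of its argument [Darwiche, 1993, Corollary 2]. Since labels can be exponentially large, it is natural to store them in factored form. Theorem 1 gives the best factored form for closed rule trees, and one within a factor $n$ of the best for all rule trees. For closed trees, the proof of Theorem 4 also says which intermediate labels to store separately.

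### 6.2 Diagnosis and nonmonotonic reasoning

Suppose the goal $v$ of a rule tree is observed to be false. The kernel diagnoses, and the minimal sets of rules to retract, are given by the prime implicants of $\neg\Delta(v)$ [Darwiche, 1993, Section 6]. By De Morgan's laws, an $\wedge,\vee$ description of them in terms of the literals $\neg a$ is a positive sentence for $\Delta(v)$ with its connectives exchanged. Theorems 1 and 4 therefore apply to such descriptions unchanged.

## CONCLUSION

I have shown that sharing is essential to the polytree algorithm for arguments, as long as arguments are built by conjunction and disjunction. The cost of doing without it is known exactly for closed rule trees, and within a polynomial factor for all singly connected queries. I have not proved a superpolynomial bound for sentences with negation. Such a bound would separate polynomial-size formulas from polynomial-size circuits.

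## APPENDIX: PROOFS

### A.1 Certificates

The assumptions below come in groups $\{a_S:S\in\mathcal F\}$. An assignment is *regular* if, within each group, $a_S$ being true and $S\subseteq S'$ imply that $a_{S'}$ is true. The all-true and all-false assignments are regular, and regular assignments to different groups combine into a regular assignment. A sentence *agrees* with a function $g$ if the two have the same value on every regular assignment. Each function considered is monotone and nonconstant.

A *test* for $g$ is a rational matrix $M$ with labeled rows and columns. Each row is labeled by a regular assignment that makes $g$ true, and each column by a regular assignment that makes $g$ false. Labels may repeat. Let $M[a]$ be the submatrix formed by the rows where $a$ is true and the columns where $a$ is false. A block-diagonal sum of tests is a test, and both $\operatorname{rk}M$ and $\operatorname{rk}M[a]$ add over the blocks.

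A *certificate of value $w$* is a test $M$ with a positive integer $D$ such that

$$\operatorname{rk}M=wD\qquad\text{and}\qquad\operatorname{rk}M[a]\le D\ \text{ for every assumption }a.$$

**Lemma 1** [Razborov, 1990] *If $g$ has a certificate of value $w$, every positive sentence that agrees with $g$ has length at least $w$.*

*Proof.* Suppose a positive sentence is true on all row labels and false on all column labels of a matrix $M$. I claim that $\operatorname{rk}M\le\sum\operatorname{rk}M[a]$, summed over the occurrences of symbols $a$ in the sentence. The lemma follows from this claim.

For a constant, $M$ has no rows or no columns. For a symbol $a$, we have $M=M[a]$. For a disjunction, split the rows according to a true disjunct. For a conjunction, split the columns according to a false conjunct. In both cases, apply induction and the subadditivity of rank. ∎

**Lemma 2** *Let $g_1,\dots,g_k$ use disjoint groups of assumptions and have certificates of integer values $w_1\ge\dots\ge w_k\ge1$. Let $\mathcal F$ be a nonempty family of subsets of $\{1,\dots,k\}$, and let $t_j$ count the distinct nonempty sets $S\cap\{1,\dots,j\}$ with $S\in\mathcal F$. With a new group of assumptions $a_S$, the function*

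$$g=\bigvee_{S\in\mathcal F}\Big(a_S\wedge\bigwedge_{j\in S}g_j\Big)$$

*has a certificate of value $|\mathcal F|+\sum_j(t_j-t_{j-1})w_j$.*

*Proof.* Call the assumptions of $g_j$ *part $j$*. Let $K$ be the Kronecker product of the $k$ given tests, with $K=(1)$ if $k=0$, and let $\rho=\operatorname{rk}K$. Rows of $K$ carry tuples $x=(x_1,\dots,x_k)$ of labels, and columns carry tuples $y=(y_1,\dots,y_k)$. Since rank is multiplicative,

$$\operatorname{rk}K[a]\le\rho/w_j\quad\text{for }a\text{ in part }j.\tag{2}$$

For $S\in\mathcal F$ and $Y\subseteq\{1,\dots,k\}$, define two regular assignments.

- The assignment $(S,x)$ sets part $j$ to $x_j$ if $j\in S$, and to all-false otherwise. It makes $a_T$ true iff $T\supseteq S$. It makes $g$ true.
- The assignment $(Y,y)$ sets part $j$ to $y_j$ if $j\in Y$, and to all-true otherwise. It makes $a_T$ true iff $T\cap Y\ne\emptyset$. It makes $g$ false, because each body with a true assumption contains some $j$ for which $g_j$ is false.

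Hence $A\otimes K$ is a test for $g$ whenever the rows of $A$ are indexed by sets $S$ and its columns by sets $Y$. Write $A^{j}$ for the submatrix with $j\in S$ and $j\in Y$. Write $A^{T}$ for the submatrix with $S\subseteq T$ and $Y\cap T=\emptyset$. Then

$$(A\otimes K)[a]=A^j\otimes K[a]\ \text{ for }a\text{ in part }j,\qquad(A\otimes K)[a_T]=A^T\otimes K.\tag{3}$$

I use $k+1$ zero-one matrices $A$, each with one row for every $S\in\mathcal F$.

The matrix $A_0$ has a column for every $Y$, and has entry 1 iff $S\cap Y=\emptyset$. The disjointness matrix on all subsets is a Kronecker power of $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$, so it is invertible. Therefore $\operatorname{rk}A_0=|\mathcal F|$. Each $A_0^j$ is zero, and each $A_0^T$ consists of ones.

For $1\le l\le k$, the matrix $A_l$ has a column for every $Y\subseteq\{1,\dots,l\}$, and has entry 1 iff $S\cap Y\ne\emptyset$. Its row $S$ is the difference between rows $\emptyset$ and $S\cap\{1,\dots,l\}$ of the disjointness matrix on $\{1,\dots,l\}$. Therefore $\operatorname{rk}A_l=t_l$. Each $A_l^T$ is zero. The submatrix $A_l^j$ consists of ones if $j\le l$, and has no columns if $j>l$.

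Put $w_{k+1}=0$. Let $M$ be the block-diagonal sum of one copy of $A_0\otimes K$ and, for each $l\ge1$, of $w_l-w_{l+1}$ copies of $A_l\otimes K$. By (3), $\operatorname{rk}M[a_T]\le\rho$. For $a$ in part $j$, (2) and (3) give

$$\operatorname{rk}M[a]\le\sum_{l\ge j}(w_l-w_{l+1})\frac{\rho}{w_j}=\rho.$$

Finally,

$$\frac{\operatorname{rk}M}{\rho}=|\mathcal F|+\sum_l t_l(w_l-w_{l+1})=|\mathcal F|+\sum_j(t_j-t_{j-1})w_j.$$

So $M$, with $D=\rho$, is the required certificate. ∎

**Lemma 3** *If $g_1$ and $g_2$ use disjoint groups and have certificates of values $w_1$ and $w_2$, then $g_1\vee g_2$ and $g_1\wedge g_2$ have certificates of value $w_1+w_2$.*

*Proof.* Let the certificates be $(M_1,D_1)$ and $(M_2,D_2)$. Extend the labels of each by setting the other function's assumptions to all-false for $\vee$, or to all-true for $\wedge$. Take the block-diagonal sum of $D_2$ copies of $M_1$ and $D_1$ copies of $M_2$, with $D=D_1D_2$. An assumption of one function is constant on the blocks of the other, so those blocks contribute no rank to its submatrix. ∎

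### A.2 Proofs of Theorem 1 and Corollary 1

By (1), Lemma 2 and induction, $\Delta(v)$ has a certificate of value $w(v)$. Lemma 1 gives part 1, even for sentences that merely agree with $\Delta(v)$.

For the upper bounds, call the sets $S\cap\{c_1,\dots,c_j\}$ with $S\in\mathcal F_v$ the *$j$-traces*. Put $E_k(S)=a_{v,S}$. For each $(j-1)$-trace $T$, put

$$E_{j-1}(T)=E_j(T)\vee\big(\Delta(c_j)\wedge E_j(T\cup\{c_j\})\big),\tag{4}$$

omitting a disjunct if its set is not a $j$-trace. By distributivity, $E_0(\emptyset)\equiv\Delta(v)$. This sentence contains each $a_{v,S}$ once. It contains $\Delta(c_j)$ exactly $o_j$ times, where $o_j$ is the number of $j$-traces containing $c_j$. The construction is valid for any order of the parents.

In a closed tree, the $j$-traces are the bodies contained in $\{c_1,\dots,c_j\}$. Hence $o_j=t_j-t_{j-1}$, and induction gives part 2.

In general, $o_j\le t_j$. Since $t_j$ is nondecreasing and the weights are sorted, $t_jw(c_j)\le w(v)$. Let the branch of $c_j$ have $n_j$ nodes. By induction, the length is at most

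$$|\mathcal F_v|+\sum_jt_j\,n_j\,w(c_j)\le\Big(1+\sum_jn_j\Big)w(v)=n\,w(v).$$

This is part 3. ∎

For Corollary 1, let $\alpha=\log_k(2^k-1)$. Example 2 gives the lower bound, since $w_h\ge(k^h)^\alpha$.

For the upper bound, note that $\ln(2^{e^s}-1)$ is convex in $s$ and vanishes at $s=0$. Hence $2^j-1\le j^\alpha$ for $1\le j\le k$. Apply (4) with the parents ordered so that $n_1\ge n_2\ge\cdots$, and use $o_j\le2^{j-1}$. Over nonnegative sorted vectors with sum $n-1$, the convex function $\sum_j2^{j-1}n_j^\alpha$ is largest at an extreme point. There, some $j$ coordinates equal $(n-1)/j$ and the rest vanish, so the value is at most $(n-1)^\alpha$. By induction, the length is at most $2^k+2^k(n-1)^\alpha\le2^kn^\alpha$. ∎

### A.3 Proof of Theorem 2

**Lower bound.** Rename states so that $\hat i=i$ and $\delta$ makes every observed node true. For a family $f=f_v$, let $p$ be the node directly above it, and let $C_f$ be the set of parents of $v$ below it. Introduce a group of assumptions $a_{f,S}$ for $S\subseteq C_f$. For a state $u$ of the parents of $v$, let $S(u)$ be the set of members of $C_f$ that are true in $u$. Fill the table of $v$ as follows.

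- If $p=v$, let $\mathcal Q(u,v)=a_{f,S(u)}$.
- If $p\ne v$, let $\mathcal Q(u,\neg v)=a_{f,S(u)}$ in the rows where $p$ is false.
- Let all other entries be **false**.

One column of each table is **false**, so this is an argument network. The all-true state of the nodes satisfies its database under every assignment. Hence $\Delta(\neg\delta)\equiv\textbf{false}$, and every sufficient argument for $i$ given $\delta$ is equivalent to $\Delta(\delta\supset i)$.

Under a regular assignment, the table of $v$ excludes the same states as the definite rules

$$a_{f,S}\supset\Big(\bigwedge S\supset p\Big)\ \text{ if }p=v,\qquad a_{f,S}\supset\Big(v\wedge\bigwedge S\supset p\Big)\ \text{ if }p\ne v.$$

Forward chaining shows that $\Delta(\delta\supset i)$ agrees with the function $g_i$ defined as follows. For an unobserved node $v$, the function $g_v$ is the disjunction of the $g_f$ over the families $f$ directly below $v$. There is at least one such family, since all leaves other than $i$ are observed. For a family $f=f_v$, the function $g_f$ is

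$$\bigvee_{S\subseteq C_f}\Big(a_{f,S}\wedge\bigwedge_{c\in S}g_c\Big),$$

conjoined with $g_v$ if $v$ is unobserved and lies below $f$.

Observed nodes have weight 0 and belong to no $C_f$. Lemma 2, with $t_j=2^j-1$, and Lemma 3 therefore give $g_i$ a certificate of value $W$. Substituting the above entries into a scheme does not increase its length. Lemma 1 now gives part 1.

**Upper bound.** For a state $(u,\hat v)$ of a family, call $\mathcal Q(u,\neg\hat v)$ its *objection*. For a vertex $t$ of the family tree, its *top node* is $t$ itself if $t$ is a node, and the node directly above $t$ otherwise. For each state $x$ of the top node, define $\mu_t(x)$ as follows.

- For an observed node, $\mu_t(x)$ is **true** if $x$ contradicts $\delta$, and **false** otherwise.
- For an unobserved node, $\mu_t(x)$ is the disjunction of the $\mu_f(x)$ over the families $f$ directly below it.
- For a family with nodes $c_1,\dots,c_k$ directly below it, $\mu_t(x)=\bigwedge_y\big(o(x,y)\vee\bigvee_j\mu_{c_j}(y_j)\big)$. Here $y$ ranges over the states of those nodes, and $o(x,y)$ is the objection.

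By distributivity, $\mu_i(\neg\hat i)$ says that every state satisfying $\delta\wedge\neg\hat i$ meets a true objection. It is thus equivalent to $\Delta(\delta\supset\hat i)$.

Let $m_t$ count the vertices in the subtree at $t$. I show by induction that $\mu_t(x)$ has a scheme of length at most $m_t^5W(t)$. This suffices because $m_i=2n$. The case $m_t=1$ is immediate, so let $m=m_t\ge2$.

Follow a path $z_1=t,z_2,\dots,z_\ell$ to the bottom of the tree, always entering a largest subtree. Call the other vertices directly below $z_j$ its *side vertices*. Each side vertex $c$ has $m_c\le m/2$. Let $s_j=1+\sum_cm_c$, summed over the side vertices of $z_j$. Then $\sum_js_j=m$.

For $j<\ell$, we can write

$$\mu_{z_j}(x)\equiv\bigwedge_{x'}\big(B_j(x,x')\vee\mu_{z_{j+1}}(x')\big),$$

and we put $B_\ell(x,x')=\mu_{z_\ell}(x)$. I claim that every entry of $B_j$ can be given length at most

$$b_j=W(t)\Big(1+2\sum_cm_c^5\Big),\tag{5}$$

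again summed over the side vertices of $z_j$. Weights do not increase down the tree, so this is clear for $j=\ell$. If $z_j$ is a node, let $B_j(x,x')$ be **true** for $x\ne x'$, and the disjunction of the side messages $\mu_c(x)$ otherwise. Then (5) follows by induction.

If $z_j$ is a family, list its side vertices $c_1,\dots,c_q$ by nonincreasing weight, and take

$$B_j(x,x')=\bigwedge_{y_1}\Big(\mu_{c_1}(y_1)\vee\bigwedge_{y_2}\big(\mu_{c_2}(y_2)\vee\cdots\vee o(x,x',y)\big)\Big).$$

This has length at most $2^q+\sum_l2^lm_{c_l}^5W(c_l)$. At most one side vertex is the family's own node, and the others are its parents. Definition 5 therefore gives $2^q\le W(z_j)$. It also gives $2^{l-1}W(c_l)\le W(z_j)$, because the vertices of weight at least $W(c_l)$ have coefficients summing to at least $2^{l-1}$. This proves (5).

The matrix product $(BB')(x,x'')=\bigwedge_{x'}\big(B(x,x')\vee B'(x',x'')\big)$ is associative up to equivalence, and $\mu_t(x)$ is an entry of $B_1\cdots B_\ell$. A bracketing that puts $B_j$ at depth $d_j$ gives entries of length at most $\sum_j2^{d_j}b_j$.

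For positive numbers $s_j$ with sum $m$, there is an ordered binary tree whose $j$th leaf has depth at most $\log(m/s_j)+2$ [Gilbert and Moore, 1959]. Since $m_c\le s_j$ and $m_c\le m/2$,

$$\frac{b_j}{s_j}\le W(t)\Big(1+2\sum_cm_c^4\Big)\le2W(t)\Big(\frac m2\Big)^3s_j.$$

The length is therefore at most

$$\sum_j\frac{4m}{s_j}\,b_j\le8m\Big(\frac m2\Big)^3m\,W(t)=m^5W(t).\qquad∎$$

### A.4 Proof of Theorem 3

**Upper bound.** Let $X=\log N$. Since $2n\le N$, Theorem 2 reduces the claim to $\log W\le(\frac12+o(1))X^2/\log X$.

Let $N_t$ count the table positions in the subtree at $t$. In Definition 5, order the parents by nonincreasing $N_{u_j}$ instead of by weight. By the rearrangement inequality, this can only increase the result. Unrolling the recursion gives $W\le NP$, where $P$ is the largest product of the coefficients $2^{j-1}$ along a downward path.

Consider a step of such a path from a family $f$ to its $j$th parent, with $j\ge2$, and let $x=\log N_f$. The step contributes $j-1$ to $\log P$. We have $j\le x$ and $\log N_{u_j}\le x-\log j$. So the intervals $[x-\log j,\,x]$ of these steps lie in $[0,X]$ and have disjoint interiors.

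For $\xi$ in such an interval, $j\le\xi+\log X$. The function $(z-1)/\log z$ increases for $z>1$. Comparing its values at $j$ and at $\xi+\log X+X/\log X$ gives

$$\frac{j-1}{\log j}\le\frac{\xi+\log X+X/\log X}{\log(X/\log X)}.$$

Integrating over the intervals,

$$\log P\le\int_0^X\frac{\xi+\log X+X/\log X}{\log(X/\log X)}\,d\xi=\Big(\frac12+o(1)\Big)\frac{X^2}{\log X}.$$

**Lower bound.** For a large integer $Z$, let $e=\lceil\log Z\rceil$ and $h=\lfloor Z/e\rfloor$. Build a tree directed toward a goal. A node at distance $d<h$ from the goal has $k_d=Z-de$ parents, and a node at distance $h$ has none.

There are at most $2^{de}$ nodes at distance $d$. Each level thus has at most $2^{Z+1}$ table positions, and the total is at most $(h+1)2^{Z+1}$. The largest $Z$ for which this bound is at most $N$ satisfies $Z=(1-o(1))\log N$. The query for the goal, with no observation, has $W\ge\prod_{d<h}(2^{k_d}-1)$. Hence

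$$\log W\ge\sum_{d<h}(k_d-1)=\Big(\frac12-o(1)\Big)\frac{Z^2}{\log Z},$$

and Theorem 2 applies. ∎

### A.5 Proofs of Theorem 4 and Corollary 2

**Part 1.** I prove the bound for any list $\gamma_1,\dots,\gamma_r,\phi$ whose meaning agrees with $\Delta(v)$. Let $v_1,\dots,v_m$ be the unrelated nodes, let $g_j=\Delta(v_j)$, and call the assumptions in the branch of $v_j$ *part $j$*.

First fix the assumptions outside the parts. Make $a_{u,S}$ true if $u$ is a proper descendant of some $v_j$ and $S\neq\emptyset$, and false otherwise. This setting is regular. In a closed tree, each single parent is a body, so $\Delta(v)$ becomes $g_1\vee\dots\vee g_m$.

Next maintain an assignment $\beta$ to the parts, initially all-false, and visit $j=1,\dots,m$ in turn. Ask whether part $j$ has a regular setting that keeps $g_j$ false and turns some abbreviation from false to true, with the other parts as in $\beta$. If so, update $\beta$ with this setting. If not, leave $\beta$ alone and call $j$ *quiet*.

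All the $g_j$ stay false under $\beta$. Updates only turn assumptions from false to true, so a true abbreviation stays true. There are therefore at most $r$ updates, and at least $m-r$ indices are quiet.

Fix a quiet $j$, and let $\beta$ be the assignment at the time of its visit. Hold the other parts at $\beta$, and let part $j$ vary over regular settings. Call an abbreviation *low* if it is false under $\beta$. The other abbreviations stay true, since part $j$ is all-false in $\beta$.

In every sentence of the list, replace each name, and each assumption outside part $j$, by its current value. Let $\psi$ be the disjunction of the modified $\phi$ and the modified low abbreviations. I claim that $\psi$ agrees with $g_j$.

- Suppose $g_j$ is false. Since $j$ is quiet, every abbreviation has the value it had under $\beta$. The replacements are then accurate, and every disjunct of $\psi$ is false.
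- Suppose $g_j$ is true and some low abbreviation is true. The replacements are accurate in the first such abbreviation, so it supplies a true disjunct.
- Suppose $g_j$ is true and no low abbreviation is true. The replacements are accurate in $\phi$, so it supplies a true disjunct.

The sentence $\psi$ has no abbreviations, so its length is at least $w(v_j)$ by Section A.2. It uses each occurrence of a part-$j$ assumption in the original list at most once. Summing over the quiet indices proves part 1.

**Part 2.** The lower bound follows from part 1, and is trivial when $\theta_r=1$. For the upper bound, call a node *heavy* if its weight exceeds $\theta_r$. If no node is heavy, use Theorem 1.

Otherwise, the heavy nodes form a subtree containing the goal, since weights increase toward the goal. Those with no heavy parent are unrelated, so there are at most $r$ of them. At each heavy node, abbreviate the arguments of all but one of its heavy parents. This uses at most $r-1$ abbreviations.

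Expand each heavy node $u$ by (4), putting its unabbreviated heavy parent first if it has one. That parent then occurs once, so each heavy node is expanded just once overall. All other parents together occur at most $|\mathcal F_u|$ times. Each such occurrence is a name or, by Theorem 1, a sentence of length at most $\theta_r$. Node $u$ thus contributes at most $|\mathcal F_u|(1+\theta_r)$, and the total is at most $2R\,\theta_r$. ∎

For Corollary 2, let $h=\lfloor k/\log k\rfloor$ and $d=2c+1$. Then $k^h\le n<2k^h\le2^{k+1}$ and $N\le2^{2k+2}$. The substitution of Section A.3 turns the scheme into a list that agrees with the argument of the full rule tree on $\mathcal G_k$.

That tree has $k^{h-d}$ unrelated nodes at height $d$. Each has weight at least $(2^k-1)^d$, which exceeds $N^c$ for large $k$. By part 1, the number of abbreviations is at least $k^{h-d}>n/(2k^d)$. Finally, $\log n\ge k-\log k$, so $k\le\frac32\log n$ for large $k$. Since $d\ge3$, this gives $2k^d\le(2\log n)^d$. ∎

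## References

[Brent, 1974] R. P. Brent. The parallel evaluation of general arithmetic expressions. *Journal of the ACM*, 21.

[Csirmaz, 1997] L. Csirmaz. The size of a share must be large. *Journal of Cryptology*, 10.

[Darwiche, 1993] A. Darwiche. Argument calculus and networks. In *Proceedings of UAI*. Posted on arXiv in 2013.

[Darwiche, 2001] A. Darwiche. Recursive conditioning. *Artificial Intelligence*, 126.

[de Rezende *et al.*, 2020] S. F. de Rezende, O. Meir, J. Nordström, T. Pitassi and R. Robere. KRW composition theorems via lifting. In *Proceedings of FOCS*. arXiv:2007.02740.

[Galbiati and Fischer, 1981] G. Galbiati and M. J. Fischer. On the complexity of 2-output Boolean networks. *Theoretical Computer Science*, 16.

[Gilbert and Moore, 1959] E. N. Gilbert and E. F. Moore. Variable-length binary encodings. *Bell System Technical Journal*, 38.

[Karchmer, Raz and Wigderson, 1995] M. Karchmer, R. Raz and A. Wigderson. Super-logarithmic depth lower bounds via the direct sum in communication complexity. *Computational Complexity*, 5.

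[Khrapchenko, 1971] V. M. Khrapchenko. Complexity of the realization of a linear function in the class of Π-circuits. *Mathematical Notes*, 9.

[Komarath *et al.*, 2020] B. Komarath, A. Pandey and C. S. Rahul. Graph homomorphism polynomials: algorithms and complexity. arXiv:2011.04778.

[Pearl, 1988] J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.

[Pitassi and Robere, 2017] T. Pitassi and R. Robere. Strongly exponential lower bounds for monotone computation. In *Proceedings of STOC*.

[Razborov, 1990] A. A. Razborov. Applications of matrix methods to the theory of lower bounds in computational complexity. *Combinatorica*, 10.
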